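# Gradient descent on state space models without the curse of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that gradient training of a wide diagonal state space model learns low-order linear systems from a number of examples that does not grow with their memory. The target is any stable scalar system of order $k$ and unit $H_2$ norm, observed through noisy outputs at the end of input sequences of length $L$. Its poles may be repeated, clustered, or arbitrarily close to the unit circle. All parameters are trained from random initialization with one step size, without projection or regularization. When the complex gains are stored in polar coordinates, one pass of stochastic gradient descent (SGD) reaches excess risk $\epsilon$ at noise level $\sigma$ after $\widetilde O(k/\epsilon+\sigma^2k/\epsilon^2)$ examples, where $L$ enters only through logarithms. At constant accuracy and noise, this is optimal among all estimators up to logarithms, whereas every kernel method needs $\Omega(L)$ examples already for $k=2$. When the gains are stored in Cartesian coordinates, gradient descent (GD) succeeds with $\mathrm{poly}(k,1/\epsilon,\log L)$ examples and steps. Earlier guarantees for gradient training either restrict the poles or grow polynomially with the memory. The price here is a width polynomial in $L$.

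## 1 Introduction

The subject of this paper is the cost of learning long dependencies by gradient descent on a recurrent model. The student is a diagonal linear state space model in the style of S4D and the LRU (Gu et al., 2022; Orvieto et al., 2023). The teacher is a stable linear dynamical system, whose *memory* is $\tau:=1/(1-\text{spectral radius})$.

Long memory has been regarded as an obstacle to gradient training since Bengio et al. (1994). For linear recurrent networks, Li et al. (2021) exhibited long-memory targets that are hard to approximate and slow to learn, and called this the *curse of memory*. Zucchet and Orvieto (2024) found that difficulties persist when the teacher is itself a small linear system. They also gave evidence that diagonal, normalized recurrences mitigate them.

The available convergence proofs do not explain this mitigation. Hardt et al. (2018) place conditions on the teacher's characteristic polynomial. Wang et al. (2022) handle every stable teacher, but use $\mathrm{poly}(\tau)$ examples and steps. This leaves a basic question:

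> Can gradient descent learn every system of small order with a number of examples and steps that is essentially independent of its memory?

The answer is yes, and the contributions come in two groups.

1. **Section 2: Sample complexity nearly linear in the order.**

   (a) Theorem 2.1: with polar gains, plain SGD learns every stable system of order $k$ from $\widetilde O(k/\epsilon+\sigma^2k/\epsilon^2)$ examples, using one example per step. No stability margin, pole separation, or condition number appears. The theorem also covers targets of infinite order, such as power laws.

   (b) Proposition 2.2: at constant accuracy and noise, this is optimal up to logarithms. Kernel methods need a number of examples linear in the memory, so no analysis by linearization at initialization can give this bound.

2. **Section 3: Cartesian gains.**

   (a) Theorem 3.1: when real and imaginary parts of the gains are trained, as is usual in implementations, GD needs $\mathrm{poly}(k,1/\epsilon,\log L)$ examples and steps.

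   (b) Here the phases of the gains turn as fast as their moduli grow, and the proof of Theorem 2.1 fails. It is replaced by an estimate showing that predictions vary slowly, together with a polynomial inequality showing that no single mode becomes heavy.

Both theorems need width polynomial in $L$. They concern examples and gradient steps; the total arithmetic remains polynomial in $L$.

Related work and notation occupy the rest of this introduction. Sections 2 and 3 state the results and outline their proofs, Section 4 lists open problems, and the appendices give complete proofs.

### 1.1 Further related work

**Learning linear systems.** Table 1 lists the closest guarantees. Among convex methods, Shah et al. (2012) introduced an atomic norm over single-pole filters. Their atoms have unit Hankel norm and their error bound contains a factor of order $\tau$, whereas the atoms here have unit $H_2$ norm. Sun et al. (2022) combine Hankel regularization with designed inputs to obtain sample sizes governed by the order. Spectral filtering and related predictors avoid dependence on memory through specially constructed features (Hazan et al., 2017, 2018; Ran-Milo et al., 2026). None of these methods trains the recurrence by gradient descent.

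Regarding implicit bias, Emami et al. (2021) show that linear recurrent networks in the kernel regime favor short memory. Cohen-Karlik et al. (2023) and Katzhendler et al. (2026) describe the limit of training under convergence assumptions.

| Reference | Algorithm | Stable targets | Number of labels |
|---|---|---|---|
| Hardt et al. (2018) | projected SGD | conditions on poles | $O((k^5+\sigma^2k^3)/\epsilon^2)$ |
| Wang et al. (2022) | SGD, kernel regime | all | $\mathrm{poly}(\tau,\text{transient gain},1/\epsilon)$ |
| Shah et al. (2012) | convex program | all | $\mathrm{poly}(\tau,k,1/\epsilon)$ |
| Theorem 2.1 | SGD, polar gains | all | $\widetilde O(k/\epsilon+\sigma^2k/\epsilon^2)$ |
| Theorem 3.1 | GD, Cartesian gains | all | $\mathrm{poly}(k,1/\epsilon,\log L)$ |

*Table 1: Cost of excess risk $\epsilon$ for systems of order $k$. Normalizations and observation models differ: the first two rows use outputs throughout a sequence, the third uses frequency samples, and the last two use one output per sequence.*

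**Products of parameters.** Gradient descent on a product of two scalars resembles the exponentiated gradient method of Kivinen and Warmuth (1997); see Vaškevičius et al. (2019) and Amid and Warmuth (2020). Chizat (2022) uses a related comparison for particles whose positions are given a small step size. The proof of Theorem 2.1 uses a potential of Telgarsky (2022), which compares weighted logarithms of the masses of well-placed nodes with the logarithm of the total mass. There, the nodes are kept in place by a constraint or by a condition on the data. Here, all parameters move, and a counting argument finds enough modes that stay put.

**Rational functions.** Proposition 1.3 is a Bernstein-type inequality. Up to its constant, it follows from classical work of Coifman and Rochberg (1980) and Pekarskii (1985). The short proof given here uses weighted Hankel matrices, in the manner of Peller (2003).

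### 1.2 Notation

Fix a sequence length $L\ge2$, a sample size $n\ge2$, and a failure probability $\delta\in(0,1)$. Set
$$N:=N_0\,nL/\delta,\qquad \ell:=\ln N,$$
where $N_0$ is a large absolute constant. Its only role is to let powers of $N$ absorb constants and powers of $\ell$. The symbols $O$, $\Omega$ and $c$ involve only absolute constants, and $\widetilde O$ also hides powers of $\ell$.

**Architecture and initialization.** The model has $m$ modes. Starting from zero, mode $j$ processes an input symbol $u$ by
$$z_j\leftarrow\lambda_jz_j+\sqrt{1-|\lambda_j|^2}\,B_ju,\qquad \lambda_j=\exp(-e^{\nu_j}+\mathrm i\omega_j),$$
and the output is $\mathrm{Re}\sum_jC_jz_j$. This is the LRU recurrence with its normalizer tied to the pole.

Let $x=(x_s)_{s=0}^{L-1}$ list the inputs, most recent first. With $\vartheta=(\nu,\omega)$, the final output is $\langle f,x\rangle$, where
$$f=\mathrm{Re}\sum_jB_jC_j\,\psi(\vartheta_j),\qquad \psi(\vartheta):=\sqrt{1-|\lambda|^2}\,(\lambda^s)_{s=0}^{L-1}.$$
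Define the *masses* $M_j:=(|B_j|^2+|C_j|^2)/2$ and $M:=\sum_jM_j$. Since $\|\psi\|\le1$, it follows that $\|f\|\le M$.

At initialization all parameters are independent. The coordinate $\nu_j$ is uniform on $[-5\ell,5\ell]$, so that time scales are log-uniform, and $\omega_j$ is uniform on $[0,2\pi]$. The gains $B_j,C_j$ are circular complex Gaussians with $\mathbb E|B_j|^2=\mathbb E|C_j|^2=1/m$.

**Coordinates.** In *Cartesian coordinates*, the parameter vector $W$ consists of all $\vartheta_j$ and the real and imaginary parts of all gains.

In *polar coordinates*, $B_j=b_je^{\mathrm i\beta_j}$ and $C_j=a_je^{\mathrm i\alpha_j}$. Now $W$ consists of the unconstrained real parameters $a_j$, $b_j$ and $\theta_j:=(\vartheta_j,\alpha_j,\beta_j)$, and
$$f=\sum_ja_jb_j\,\varphi(\theta_j),\qquad \varphi(\theta):=\mathrm{Re}\big(e^{\mathrm i(\alpha+\beta)}\psi(\vartheta)\big).$$
Initially $a_j,b_j\ge0$, and $\theta_j$ is uniform on $\Theta:=\Theta'\times[0,2\pi]^2$, where $\Theta':=[-5\ell,5\ell]\times[0,2\pi]$.

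**SGD and GD.** Given examples $(x^{(i)},y^{(i)})_{i<n}$, the two methods are
$$W_{t+1}=W_t-\eta\nabla_W\tfrac12\big(y^{(t)}-\langle f,x^{(t)}\rangle\big)^2\Big|_{W_t}\quad\text{(SGD)},\qquad\quad W_{t+1}=W_t-\eta\nabla_W\widehat{\mathcal R}\,\big|_{W_t}\quad\text{(GD)},$$
where $\widehat{\mathcal R}(f):=\frac1{2n}\sum_i(y^{(i)}-\langle f,x^{(i)}\rangle)^2$. Write $f_t$ for the filter at step $t$.

**Data and target assumptions.** The target is an impulse response $h=(h_s)_{s\ge0}$. It is truncated to its first $L$ entries whenever it is combined with a vector in $\mathbb R^L$.

**Assumption 1.1.** The examples are i.i.d. with $y=\langle h,x\rangle+\xi$. For some $\sigma\in[0,1]$ and all $v\in\mathbb R^L$ and $u\in\mathbb R$,
$$\mathbb Ee^{\langle v,x\rangle}\le e^{\|v\|^2/2},\qquad \mathbb E[e^{u\xi}\mid x]\le e^{\sigma^2u^2/2}.$$

The inputs may be correlated in time. The excess risk is $\mathcal E(f):=\mathbb E\langle f-h,x\rangle^2$, which equals $\|f-h\|^2$ for white inputs.

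Let $\mathcal H_R$ be the set of sequences
$$h_s=\mathrm{Re}\int\sqrt{1-|\lambda|^2}\,\lambda^s\,d\mu(\lambda),$$
where $\mu$ is a complex measure on the open unit disc with total variation at most $R$.

**Assumption 1.2.** The target satisfies $h\in\mathcal H_R$ with $1\le R\le\sqrt n$.

A *stable system of order $k$* has $h_s=v^\top A^su$, where $u,v\in\mathbb R^k$ and $A\in\mathbb R^{k\times k}$ has spectral radius below one. Its $H_2$ norm is $\|h\|_{H_2}:=(\sum_{s\ge0}h_s^2)^{1/2}$. Partial fractions give no useful bound on $R$, because residues blow up when poles collide. Using poles throughout the disc removes this difficulty.

**Proposition 1.3.**

1. Every stable system of order $k$ lies in $\mathcal H_R$ with $R=2\sqrt{\pi k}\,\|h\|_{H_2}$.
2. For each $\gamma>1/2$, the sequence $(s+1)^{-\gamma}$ lies in $\mathcal H_R$ for some $R$ depending only on $\gamma$.

## 2 Sample complexity nearly linear in the order

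This section gives the SGD guarantee, followed by the lower bounds against which it should be measured.

### 2.1 Stochastic gradient descent

**Theorem 2.1.** Suppose Assumptions 1.1 and 1.2 hold, and
$$m\ge N^{43},\qquad 0<\eta\le c\min\Big\{\frac1{R\ell^3},\ \frac1{\sigma\sqrt{n\ell}}\Big\}.$$
With probability at least $1-\delta$, SGD in polar coordinates satisfies
$$\frac1n\sum_{t<n}\mathcal E(f_t)=O\Big(\frac{R\ell}{\eta n}\Big),\qquad \max_{t\le n}M(t)\le100R\ell.$$
In particular, let $h$ be any stable system of order $k\le n/16$ with $\|h\|_{H_2}\le1$. Taking $R=4\sqrt k$ and the largest permitted step size gives
$$\frac1n\sum_{t<n}\mathcal E(f_t)=O\bigg(\frac{k\ell^4}{n}+\sigma\sqrt{\frac{k\ell^3}{n}}\bigg).$$

By convexity, the same bounds hold for the averaged filter. The order need not be known: the step size $c/\sqrt{n\ell}$ is permitted once $n\ge R^2\ell^5$, and gives risk $\widetilde O(\sqrt{k/n})$. The bounds do not deteriorate as $m$ grows. No attempt has been made to reduce the exponent in the width.

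The proof, in Appendix B.1, has three steps.

1. *Most modes do not move.* The gradient in $\theta_j$ carries the factor $a_jb_j$. The distance traveled by all modes together is therefore controlled by the total mass, whatever the width. The number of modes starting in any small cube is proportional to $m$, so at large width most of them stay there.

2. *Stationary modes record correlation with the residual.* Each step multiplies $a_j+b_j$ by $1+\eta\rho_t\langle\varphi(\theta_j),x^{(t)}\rangle$, where $\rho_t$ is the residual. Taking logarithms and averaging over a representation of $h$ bounds the accumulated correlation between residual and target by roughly $R\ln M+R\ell$. Finding the right frequencies among about $L$ candidates costs only the factor $\ell$.

3. *The total mass records correlation with the model.* To first order, $M$ changes by $2\eta\rho_t\langle f_t,x^{(t)}\rangle$. Subtracting the two accounts bounds both the mass and the prediction error.

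### 2.2 Lower bounds

Call a learning rule a *kernel method* if its predictor lies in an affine space of square-integrable functions, of dimension at most $n$, chosen without seeing the labels. This covers kernel ridge regression with any fixed kernel. It also covers SGD or GD on a network linearized at initialization, or on a linear readout of a frozen recurrent network, at any width.

**Proposition 2.2.** Let $x\sim\mathcal N(0,I_L)$ with $L\ge3$, let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $x$, and set $D:=\lceil L/2\rceil-1$.

1. For every kernel method, even when $\sigma=0$, some system of order $2$ with $\|h\|_{H_2}\le1$ and memory $\Theta(L)$ gives expected excess risk at least $e^{-2}-(n+1)/D$.
2. If $2\le k\le cL$, then for every estimator, some stable system of order $k$ with $\|h\|_{H_2}\le1$ gives expected excess risk $\Omega(\min\{1,\sigma^2k\ln(L/k)/n\})$.
3. If $R\ge1\ge\sigma>0$ and $R\sqrt n/\sigma\le cL$, then for every estimator, some $h\in\mathcal H_R$ gives expected excess risk $\Omega(\sigma R/\sqrt n)$.

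Thus SGD needs $\mathrm{polylog}(L)$ examples on a family where kernel methods need $\Omega(L)$. By part 2, its sample complexity at constant noise and small constant accuracy is optimal up to logarithms. By part 3, its noise term $\sigma R\ell^{3/2}/\sqrt n$ is optimal over $\mathcal H_R$, for long sequences, up to the factor $\ell^{3/2}$. For a fixed order, the upper and lower bounds still differ in their dependence on $\epsilon$.

## 3 Cartesian gains

Polar coordinates slow down the phases of light modes. This section shows that independence from memory does not rest on that choice.

**Theorem 3.1.** Suppose Assumptions 1.1 and 1.2 hold. Let $\epsilon\in(0,1]$, let $K\ge R\ell/(c\epsilon)$ be an integer, and suppose
$$n\ge K^{64},\qquad m\ge N^{122},\qquad \eta=K^{-17},\qquad T=K^{30}.$$
With probability at least $1-\delta$, GD in Cartesian coordinates satisfies $\mathcal E(f_T)\le\epsilon$.

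For a system of order $k$ and unit $H_2$ norm, these conditions can be met with $n$ and $T$ polynomial in $k$, $1/\epsilon$ and $\ln(L/\delta)$. The exponents are chosen for ease of verification.

To describe the proof, give $\mathbb R^n$ the inner product $\langle u,v\rangle_n:=u^\top v/n$. Let $X$ have rows $x^{(i)}$, and define the predictions $F_t:=Xf_t$, the residuals $\rho_t:=y-F_t$, and
$$q_t(\vartheta):=\frac1n\sum_i\rho_{t,i}\,\overline{\psi(\vartheta)^\top x^{(i)}},\qquad Q_t(\vartheta):=\begin{pmatrix}0&q_t(\vartheta)\\ \overline{q_t(\vartheta)}&0\end{pmatrix},\qquad v_j:=\begin{pmatrix}B_j\\ \overline{C_j}\end{pmatrix}.$$
One GD step is then
$$v_j\leftarrow(I+\eta Q_t(\vartheta_j))\,v_j,\qquad \vartheta_j\leftarrow\vartheta_j+\eta\,\mathrm{Re}\big(B_jC_j\nabla\overline{q_t}(\vartheta_j)\big).\tag{1}$$
The matrices $Q_t$ do not commute, so a large value of $\sum_tq_t(\vartheta)$ need not make any mode grow. The remedy is to show that $q_t$ changes slowly.

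**Lemma 3.2.** In the setting of Theorem 3.1, on the event of Lemma A.2, the following hold.

1. The empirical risk is nonincreasing, and $M(t)\le K^{15}$ for $t\le T$.
2. For all $j$ and $t\le T$, both $M_j(t)\le9N^{20}M_j(0)\le N^{-12}$ and $\|\vartheta_j(t)-\vartheta_j(0)\|\le N^{-7}$.
3. $\sum_{t<T}\|F_{t+1}-F_t\|_n^2\le K^{-14}$.

Part 3 comes from following the squared gradient norm along the trajectory. It requires *every* mode to be light, since a heavy mode could contribute curvature polynomial in $L$. Part 2 supplies this. The growth of a mode is nearly a polynomial function of $\vartheta$, so by Markov's inequality for polynomials, a mode cannot grow unless many neighbors grow with it.

**Lemma 3.3.** Under the same conditions, $\frac1T\sum_{t<T}\max_{\vartheta\in\Theta'}|q_t(\vartheta)|\le5/K$.

The reason is that a large and nearly constant $q_t(\vartheta)$ would make a nearby mode grow exponentially, contradicting Lemma 3.2. Once the residual is almost orthogonal to every single-pole filter, convexity and uniform convergence finish the proof.

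## 4 Concluding remarks and open problems

For wide diagonal state space models, the number of examples and gradient steps needed to learn a linear system can be bounded through its order, regardless of its memory. Several questions remain.

For systems of order $k$, the noise term in Theorem 2.1 is $\widetilde O(\sigma\sqrt{k/n})$, while the lower bound scales as $\sigma^2k/n$. Does SGD attain the faster rate without assumptions on the poles?

Theorem 3.1 is polynomial in $k$. Is a nearly linear bound true in Cartesian coordinates?

Both proofs rely on random poles covering the disc finely. How small can the width be while the number of steps stays polylogarithmic in $L$?

Lastly, the systems here have one input and one output. Do the results extend to vector-valued gains, or to stacked layers with nonlinearities?

## A Technical preliminaries

### A.1 Estimates of $R$

*Proof of Proposition 1.3.* Let $dA$ be area measure on the unit disc, normalized to total mass one, and set
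$$H(z):=\sum_{s\ge0}(s+1)h_sz^s=\sum_{s,t\ge0}h_{s+t}z^sz^t.$$
Stability makes this series converge uniformly on the disc. Since $\int\lambda^s\bar\lambda^t\,dA=\mathbf 1[s=t]/(s+1)$,
$$h_s=\int\lambda^sH(\bar\lambda)\,dA(\lambda).$$
It therefore suffices to bound $\int|H|\,dA'$, where $dA':=(1-|z|^2)^{-1/2}dA$.

The monomials are orthogonal in $L^2(dA')$, with squared norms
$$w_s^2:=\int_0^1\frac{u^s\,du}{\sqrt{1-u}}=2\prod_{i=1}^s\frac{2i}{2i+1}\le\frac2{\sqrt{s+1}}.$$
The inequality uses $(2i/(2i+1))^2\le i/(i+1)$.

The infinite matrix $\Gamma:=(w_sw_th_{s+t})_{s,t\ge0}$ has rank at most $k$, because $h_{s+t}=(v^\top A^s)(A^tu)$. Its Hilbert–Schmidt norm satisfies
$$\|\Gamma\|_{\rm HS}^2\le4\sum_{p\ge0}h_p^2\sum_{i=1}^{p+1}\frac1{\sqrt{i(p+2-i)}}\le4\pi\|h\|_{H_2}^2,$$
since by convexity the inner sum is at most $\int_0^{p+2}(u(p+2-u))^{-1/2}du=\pi$.

Take a singular value decomposition $\Gamma=\sum_{i\le k}\varsigma_iu_iv_i^\top$. The functions $U_i(z):=\sum_su_{i,s}z^s/w_s$ and $V_i(z):=\sum_sv_{i,s}z^s/w_s$ have unit norm in $L^2(dA')$, and $H=\sum_i\varsigma_iU_iV_i$. Two applications of Cauchy–Schwarz give
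$$\int|H|\,dA'\le\sum_i\varsigma_i\le\sqrt k\,\|\Gamma\|_{\rm HS}\le2\sqrt{\pi k}\,\|h\|_{H_2}.$$

For part 2, $(s+1)^{-\gamma}$ is a constant multiple of $\int_0^\infty u^{\gamma-1}e^{-u}(e^{-u})^s\,du$. The integral $\int_0^\infty u^{\gamma-1}e^{-u}(1-e^{-2u})^{-1/2}du$ is finite when $\gamma>1/2$. ∎

The next lemma moves the representation into the support of the initialization.

**Lemma A.1.** If $h\in\mathcal H_R$, there is a finite sum $g=\sum_u\mu_u\varphi(\theta_u^*)$ with $\theta_u^*\in\Theta$, $\mu_u\ge0$ and $\sum_u\mu_u=R$, such that $\|h-g\|\le4RL^{3/2}N^{-5}$ in $\mathbb R^L$.

*Proof.* The poles available in $\Theta'$ have modulus between $r_-:=\exp(-N^5)\le N^{-5}$ and $r_+:=\exp(-N^{-5})\ge1-N^{-5}$. Modify each vector $\sqrt{1-|\lambda|^2}(\lambda^s)_{s<L}$ in the representation of $h$ as follows.

If $|\lambda|>r_+$, replace $\lambda^s$ by $(r_+\lambda/|\lambda|)^s$ and keep the prefactor. This moves the vector by at most $L^{3/2}N^{-5}$. The result is an available $\psi$ times a number in $[0,1]$.

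If $|\lambda|<r_-$, replace the vector by any $\psi$ whose pole has modulus $r_-$. Both are within $2N^{-5}$ of $(1,0,\dots,0)$.

The modified integral lies in $R$ times the convex hull of the compact symmetric set $\varphi(\Theta)$. Carathéodory's theorem writes it as a finite combination. ∎

### A.2 Concentration

Call mode $j$ *eligible* if initially $|B_j|^2\ge1/m$ and $|C_j|^2\le1/(4m)$. This event is independent of $\theta_j(0)$ and has probability $e^{-1}(1-e^{-1/4})\ge1/13$.

**Lemma A.2.** Suppose Assumptions 1.1 and 1.2 hold and $m\ge N^{43}$. There is a deterministic $G$ with $2\sqrt\ell\le G=O(\sqrt\ell)$ such that the following hold with probability at least $1-\delta/2$.

1. For all $i$ and all $\vartheta\in\mathbb R^2$,
$$|\xi^{(i)}|\le G,\quad \|x^{(i)}\|\le G\sqrt L,\quad |\psi(\vartheta)^\top x^{(i)}|\le G,\quad |\langle h-g,x^{(i)}\rangle|\le1/N.$$
The first and second derivatives of $\psi(\vartheta)^\top x^{(i)}$ and of $\langle\varphi(\theta),x^{(i)}\rangle$ have norm at most $N^4$ everywhere.
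2. $M(0)\le2$ and $\max_jM_j(0)\le m^{-1/2}$.
3. For $r\in\{N^{-4},N^{-7}\}$, every axis-parallel cube of side $r$ in $\Theta$ contains $\theta_j(0)$ for at least $r^4m/N$ eligible modes.
4. If $n\ge\ell$, then uniformly over $\phi,\phi'\in\varphi(\mathbb R^4)$, both $|\phi^\top(X^\top X/n-\mathbb Exx^\top)\phi'|$ and $|\langle\xi,X\phi\rangle_n|$ are $O(\sqrt{\ell/n})$.

*Proof.* As a function of $\lambda$ on the closed disc, $\psi$ is Hölder continuous with exponent $1/2$ and constant $O(L^{3/2})$. The ranges of $\psi$ and $\varphi$ therefore have $N^{-3}$-nets of size $N^{O(1)}$.

Apply the sub-Gaussian tail bound to the noise, to the coordinates of the inputs, and to their inner products with the net. A union bound gives the first three inequalities of part 1, and Lemma A.1 then gives the fourth. Part 4 follows on the same net from Bernstein's inequality, since products of sub-Gaussian variables are subexponential.

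For the derivatives, the functions $\sqrt{1-\exp(-2e^\nu)}$ and $\exp(-se^\nu)$ have first and second derivatives bounded uniformly in $\nu$ and $s$. Each derivative in $\omega$ contributes a factor of at most $L$. Hence the derivatives in part 1 are $O(L^3G)\le N^4$.

Part 2 follows from tail bounds for the independent standard exponential variables $m|B_j|^2$ and $m|C_j|^2$.

For part 3, partition $\Theta$ into a grid of boxes with sides in $[r/4,r/2]$. Every cube of side $r$ contains a box. A given mode is eligible and starts in a given box with probability $\Omega(r^4/\ell)\ge2r^4/N$. By a Chernoff bound, each of the at most $N^{29}$ boxes fails with probability at most $\exp(-r^4m/(4N))\le\exp(-N^{13})$. ∎

On this event, $|\langle h,x^{(i)}\rangle|\le GR$, and $|\langle f,x^{(i)}\rangle|\le GM$ for every value of the parameters.

## B Proofs for Section 2

### B.1 SGD proofs

*Proof of Theorem 2.1.* Put $\overline M:=100R\ell$. For small enough $c$, the step size satisfies
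$$\eta G^2\overline M\le\tfrac1{12},\qquad \eta^2G^2\sigma^2n\le\tfrac1{96}.\tag{2}$$
With $g$ from Lemma A.1, define
$$\rho_t:=y^{(t)}-\langle f_t,x^{(t)}\rangle,\qquad d_t:=\langle g-f_t,x^{(t)}\rangle,\qquad z_{j,t}:=\langle\varphi(\theta_j(t)),x^{(t)}\rangle.$$
Also let $Z_t:=\min\{\langle f_t-h,x^{(t)}\rangle^2,\overline Z\}$, where $\overline Z:=4G^2\overline M^2$. Let $\mathbb E_t$ denote expectation given the initialization and the examples before step $t$.

**Step 0: three events.** Each of the following fails with probability at most $1/N$:
$$-\sum_{t<t'}\xi^{(t)}d_t\le\tfrac14\sum_{t<t'}d_t^2+2\sigma^2\ell\quad\text{for all }t'\le n,\tag{3}$$
$$\sum_{t<n}(\xi^{(t)})^2\le2\sigma^2n+4\sigma^2\ell,\tag{4}$$
$$\sum_{t<n}\mathbb E_tZ_t\le2\sum_{t<n}Z_t+2\overline Z\ell.\tag{5}$$
The first two are trivial when $\sigma=0$. Otherwise, (3) is Ville's inequality for the supermartingale $\exp\sum_t\big(-\xi^{(t)}d_t/(2\sigma^2)-d_t^2/(8\sigma^2)\big)$, and (4) follows from $\mathbb E\exp(\xi^2/(4\sigma^2))\le\sqrt2$. Inequality (5) follows from $\mathbb E_t\exp(-Z_t/\overline Z)\le\exp(-\mathbb E_tZ_t/(2\overline Z))$.

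Assume (3)–(5) and the event of Lemma A.2. The remaining argument is deterministic.

Let $t_*$ be the first $t\le n$ with $M(t)>\overline M$, and let $t_*=n$ if there is none. Sums over $t$ in Steps 1–3 run over $t<t_*$. For these $t$, it holds that $|\rho_t|\le3G\overline M$, so $\eta G|\rho_t|\le1/4$ by (2). The updates are
$$a_j\leftarrow a_j+\eta\rho_tz_{j,t}b_j,\qquad b_j\leftarrow b_j+\eta\rho_tz_{j,t}a_j,\qquad \theta_j\leftarrow\theta_j+\eta\rho_ta_jb_j\nabla_\theta\langle\varphi(\theta_j),x^{(t)}\rangle.$$

**Step 1: stationary modes.** Since $|a_jb_j|\le M_j$,
$$\sum_j\sum_t\|\theta_j(t+1)-\theta_j(t)\|\le n\overline MN^4\le N^6.$$
Thus at most $N^{13}$ modes travel farther than $r:=N^{-7}$.

For each $u$, fix a cube of side $r$ in $\Theta$ containing $\theta_u^*$. Let $S_u$ be the set of eligible modes that start in this cube and travel at most $r$. Then
$$|S_u|\ge N^{-29}m-N^{13}\ge N^{-29}m/2.$$
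Every $j\in S_u$ stays within $3r$ of $\theta_u^*$, so $|z_{j,t}-\langle\varphi(\theta_u^*),x^{(t)}\rangle|\le3N^{-3}$.

**Step 2: growth of stationary modes.** Let $p_j:=(a_j+b_j)/2$. Then $p_j^2\le M_j$ and $p_j(t+1)=(1+\eta\rho_tz_{j,t})p_j(t)$. Eligible modes have $p_j(0)^2\ge1/(4m)$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, every $j\in S_u$ satisfies
$$\ln p_j(t_*)^2\ge-\ln(4m)-1+\sum_t\Big(2\eta\rho_t\langle\varphi(\theta_u^*),x^{(t)}\rangle-2\eta^2G^2\rho_t^2\Big).$$
As $M(t_*)\ge\sum_{j\in S_u}p_j(t_*)^2$, the same lower bound holds for $\ln M(t_*)$ with $-30\ell$ in place of $-\ln(4m)-1$. Multiplying by $\mu_u$ and summing over $u$ gives
$$R\ln M(t_*)\ge-30R\ell+2\eta\sum_t\rho_t\langle g,x^{(t)}\rangle-2R\eta^2G^2\sum_t\rho_t^2.\tag{6}$$

**Step 3: the total mass.** The updates give
$$M_j(t+1)=(1+\eta^2\rho_t^2z_{j,t}^2)M_j(t)+2\eta\rho_tz_{j,t}\,a_j(t)b_j(t).$$
Summing over modes and steps,
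$$M(t_*)\le2+2\eta\sum_t\rho_t\langle f_t,x^{(t)}\rangle+\eta^2G^2\overline M\sum_t\rho_t^2.$$
Subtract (6) and use $R\ln M\le M/2+R\ln(2R)$. This yields
$$\tfrac12M(t_*)+2\eta\sum_t\rho_td_t\le33R\ell+2\eta^2G^2\overline M\sum_t\rho_t^2.\tag{7}$$

Let $\Delta:=\sum_td_t^2$, and note that $|\rho_t-d_t-\xi^{(t)}|\le1/N$. By (3),
$$2\eta\sum_t\rho_td_t\ge2\eta\big(\Delta/2-2\sigma^2\ell-n/N^2\big)\ge\eta\Delta-1.$$
By (4) and (2),
$$2\eta^2G^2\overline M\sum_t\rho_t^2\le6\eta^2G^2\overline M\,(\Delta+2\sigma^2n+4\ell+1)\le\eta\Delta/2+\overline M/8+1.$$
Substituting both bounds into (7) gives
$$M(t_*)+\eta\Delta\le95R\ell<\overline M.$$
Hence the mass never exceeds $\overline M$, so $t_*=n$ and $\Delta\le95R\ell/\eta$.

**Step 4: excess risk.** Now $\|f_t-h\|\le2\overline M$. Integrating the sub-Gaussian tail above $\overline Z$ gives
$$\mathcal E(f_t)\le\mathbb E_tZ_t+16\overline M^2e^{-G^2/2}\le\mathbb E_tZ_t+16\overline M^2/N^2.$$
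Also $\sum_{t<n}Z_t\le2\Delta+1$. By (5),
$$\sum_{t<n}\mathcal E(f_t)=O(R\ell/\eta+R^2\ell^4)=O(R\ell/\eta).$$
The statement for systems of order $k$ follows from Proposition 1.3, since $2\sqrt\pi\le4$. ∎

### B.2 Lower bound proofs

*Proof of Proposition 2.2.* For $1\le j\le D$, define
$$h^j_s:=\sqrt{2/L}\;e^{-(s+1)/L}\cos(2\pi js/L).$$
Each $h^j$ has order $2$ and poles of modulus $e^{-1/L}$. It lies in $\mathcal H_1$, because $(2/L)/(e^{2/L}-1)\le1$, and so it has $H_2$ norm at most one. On $0\le s<L$, the $h^j$ are the images of orthonormal vectors under one diagonal matrix with entries in $[e^{-1},1]$. In particular, $\|h^j\|^2\ge e^{-2}$ and $\sum_jh^j(h^j)^\top\preceq I$.

Part 1 is a standard dimension argument; see Kamath et al. (2020). Identify $h^j$ isometrically with the function $x\mapsto\langle h^j,x\rangle$. Condition on the inputs and the internal randomness of the method. Let $\Pi$ project onto the linear span of its affine space, which has dimension at most $n+1$ and does not depend on $j$. Then $\sum_j\|\Pi h^j\|^2\le n+1$. The risk on target $j$ is at least $\|h^j\|^2-\|\Pi h^j\|^2$, and averaging over $j$ proves the claim.

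For the other parts, let $1\le p\le c'D$ with $c'$ a small constant. There is a family of $p$-element subsets of $\{1,\dots,D\}$ with pairwise symmetric differences at least $p/2$ and log-cardinality $\Omega(p\ln(D/p))$ (Massart, 2007, Lemma 4.10). For each such set $S$, put $h^S:=ap^{-1/2}\sum_{j\in S}h^j$.

The squared distances between these targets in $\mathbb R^L$ lie in $[a^2/(2e^2),2a^2]$. The Kullback–Leibler divergences between their samples are therefore at most $na^2/\sigma^2$. Fano's inequality gives risk $\Omega(a^2)$ whenever $a^2\le c''\sigma^2p\ln(D/p)/n$, for a small constant $c''$.

Each $h^S$ has order at most $2p$ and lies in $\mathcal H_{a\sqrt p}$. Summing over periods of length $L$ shows $\|h^S\|_{H_2}^2\le a^2/(1-e^{-2})$. For part 2, take $p=\lfloor k/2\rfloor$ and the largest permitted $a\le1/2$. For part 3, take $p=\lfloor R\sqrt n/\sigma\rfloor$ and $a^2=c''\sigma^2p/n$. ∎

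## C Proofs for Section 3

Assume the event of Lemma A.2 throughout. Choose $c$ so small that $K\ge100G^2R/\epsilon$, and put $Y:=4GR$. Then
$$\|y\|_n\le Y,\qquad\|\rho_0\|_n\le Y,\qquad GY\le K/25,\qquad \eta T=K^{13},\qquad K^{64}\le N.$$
Whenever $\|\rho_t\|_n\le Y$, Lemma A.2 gives $|q_t|\le GY$ and $\|\nabla q_t\|\le YN^4$ everywhere.

Let $\nabla_t$ be the gradient of the empirical risk at $W_t$. Writing $q=q_t(\vartheta_j)$ and using primes for the next iterate, (1) gives
$$\begin{aligned}
M_j'&=(1+\eta^2|q|^2)M_j+2\eta\,\mathrm{Re}(\bar qB_jC_j),\\
B_j'C_j'&=B_jC_j+2\eta qM_j+\eta^2q^2\,\overline{B_jC_j},\\
|B_j'|^2-|C_j'|^2&=(1-\eta^2|q|^2)\,(|B_j|^2-|C_j|^2).
\end{aligned}\tag{8}$$
Since $\|\nabla_t\|^2\ge2\sum_j|q_t(\vartheta_j)|^2M_j$, summing the first identity gives
$$M(t+1)\le M(t)+2\eta\langle\rho_t,F_t\rangle_n+\tfrac12\eta^2\|\nabla_t\|^2.\tag{9}$$

*Proof of Lemma 3.2.* For a fixed pole $\vartheta$, define
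$$\Phi_t(\vartheta):=(I+\eta Q_{t-1}(\vartheta))\cdots(I+\eta Q_0(\vartheta)),\qquad A_t:=\max_{\vartheta\in\Theta'}\|\Phi_t(\vartheta)\|.$$
Parts 1 and 2 are proved by induction, together with the bound $A_t\le N^{10}$. All hold at $t=0$. Suppose they hold through some step $t<T$.

**Step 1: descent.** On the segment from $W_t$ to $W_{t+1}$, each mass is at most twice its value at $W_t$. The Jacobian $J$ of $W\mapsto F$, as a map into $(\mathbb R^n,\|\cdot\|_n)$, therefore satisfies
$$\|J\|^2\le\sum_j\big(2G^2M_j+N^8M_j^2\big)\le3G^2M\le K^{16}.\tag{10}$$
Consequently the residual on the segment has norm at most $Y(1+\eta K^{16})\le2Y$.

The Hessian of the empirical risk is $J^*J-S$. Here $S$ is the Hessian of $\sum_j\mathrm{Re}(B_jC_j\bar q(\vartheta_j))$ with the residual held fixed. It is block diagonal, and block $j$ has norm at most
$$|q|+2\sqrt{2M_j}\,\|\nabla q\|+M_j\|\nabla^2q\|\le2GY+1\le K/4.\tag{11}$$
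The full Hessian thus has norm at most $1/\eta$, so the step decreases the risk by at least $\eta\|\nabla_t\|^2/2$. The same applies to all earlier steps, whence
$$\eta\sum_{u\le t}\|\nabla_u\|^2\le Y^2.\tag{12}$$
Moreover $2\langle\rho_u,F_u\rangle_n\le\|y\|_n^2/2$, because $\rho_u+F_u=y$. By (9) and (12), $M(t+1)\le3+\eta TY^2/2\le K^{15}$. This proves part 1 at step $t+1$.

**Step 2: comparison with fixed poles.** For $u\le t+1$, the matrix $\Phi_u$ has the form $\left(\begin{smallmatrix}a&b\\ \bar b&\bar a\end{smallmatrix}\right)$. Its determinant $|a|^2-|b|^2$ is at least $1-T\eta^2K^2\ge1/2$. Hence
$$\|\Phi_u\|=|a|+|b|\le2|a|,\qquad\|\Phi_u^{-1}\|\le2\|\Phi_u\|.$$
Also $A_{t+1}\le2A_t\le2N^{10}$.

By (1) and the induction hypothesis, through step $t+1$ each $\vartheta_j$ moves by at most
$$\eta T\cdot9N^{20}m^{-1/2}\cdot YN^4\le N^{25}m^{-1/2}\le N^{-7}.$$
With every $\Phi$ evaluated at $\vartheta_j(0)$, variation of constants gives
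$$v_j(t+1)-\Phi_{t+1}v_j(0)=\eta\sum_{u\le t}\Phi_{t+1}\Phi_{u+1}^{-1}\big[Q_u(\vartheta_j(u))-Q_u(\vartheta_j(0))\big]v_j(u).$$
The induction hypothesis says $\|v_j(u)\|\le3N^{10}\|v_j(0)\|$ for $u\le t$. Therefore
$$\|v_j(t+1)-\Phi_{t+1}v_j(0)\|\le N^{60}m^{-1/2}\|v_j(0)\|\le\|v_j(0)\|/N.\tag{13}$$
In particular $\|v_j(t+1)\|\le3N^{10}\|v_j(0)\|$, which proves part 2 at step $t+1$.

**Step 3: a mode cannot grow alone.** Write $A:=A_{t+1}$, and suppose for contradiction that $A>N^{10}$.

The entries of $Q_u$ are linear combinations of the functions
$$\sqrt{1-\exp(-2e^\nu)}\,\exp(-se^\nu\pm\mathrm is\omega),\qquad 0\le s<L.$$
On the complex strip $|\mathrm{Im}\,\nu|,|\mathrm{Im}\,\omega|\le1/L$, the real part of $e^\nu$ is positive. These functions are therefore holomorphic there and bounded by $4$. So $Q_u$ extends to the strip with norm at most $4LGY\le LK$, and $\Phi_{t+1}$ extends with norm at most $\exp(\eta TLK)\le e^N$.

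Choose a square $\mathcal S\subset\Theta'$ of side $1/(2L)$ containing a maximizer of $\|\Phi_{t+1}\|$. Let $P$ be the Taylor polynomial of $\Phi_{t+1}$ about the center of $\mathcal S$, of total degree $d:=\lceil2N\rceil$. By Cauchy's estimates, on $\mathcal S$,
$$\|\Phi_{t+1}-P\|\le e^N\sum_{p>d}(p+1)4^{-p}\le e^N2^{-d}\le1/16.$$

Markov's inequality states that a real polynomial of degree $d$, bounded by $1$ on an interval of length $w$, has derivative at most $2d^2/w$ there. Apply it to the real linear functionals of $P$. Each partial derivative of $P$ then has norm at most $4Ld^2\cdot2A\le72N^3A$ on $\mathcal S$. It follows that $\|\Phi_{t+1}\|\ge A/2$ on a square of side $N^{-4}$ containing the maximizer.

By Lemma A.2, at least $N^{-17}m$ eligible modes start in this square. Each has $|C_j(0)|\le|B_j(0)|/2$, so
$$\|\Phi_{t+1}v_j(0)\|\ge\big|aB_j(0)+b\overline{C_j(0)}\big|\ge|a|\,|B_j(0)|/2\ge A|B_j(0)|/8.$$
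With (13), this gives $\|v_j(t+1)\|\ge A/(10\sqrt m)$. Hence $M(t+1)\ge N^{-17}A^2/200>N$, contradicting Step 1. This closes the induction.

**Step 4: slow predictions.** Let $\bar P$ and $\bar S$ be the averages of $J^*J$ and $S$ over the segment from $W_t$ to $W_{t+1}$. Then
$$\nabla_{t+1}=(I-\eta\bar P+\eta\bar S)\nabla_t.$$
By (10) and (11), $0\preceq\eta\bar P\preceq I$ and $\|\bar S\|\le K/4$. Therefore
$$\|\nabla_{t+1}\|^2\le(1+\eta K)\|\nabla_t\|^2-\eta\,\nabla_t^\top\bar P\,\nabla_t.$$
Jensen's inequality gives $\|F_{t+1}-F_t\|_n^2\le\eta^2\nabla_t^\top\bar P\nabla_t$. Also $\|\nabla_0\|^2\le6G^2Y^2\le KY^2$, by the middle bound of (10). Summing over $t$ and using (12),
$$\sum_{t<T}\|F_{t+1}-F_t\|_n^2\le\eta\big(\|\nabla_0\|^2+KY^2\big)\le\eta K^3=K^{-14}.\qquad∎$$

*Proof of Lemma 3.3.* Put $w:=K^{19}$. Call a step $t\le T-w$ *bad* if $|q_t(\vartheta)|>4/K$ for some $\vartheta\in\Theta'$. The main claim is that every bad step satisfies
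$$\max_{t\le u\le t+w}\|F_u-F_t\|_n>1/(GK).\tag{14}$$

Suppose (14) fails. Let $\zeta:=q_t(\vartheta)/|q_t(\vartheta)|$, and choose an eligible mode $j$ starting within $2N^{-7}$ of $\vartheta$. For $t\le u\le t+w$,
$$|q_u(\vartheta_j(u))-q_t(\vartheta)|\le3N^{-7}\cdot YN^4+G\|F_u-F_t\|_n\le2/K.$$
Thus $\mathrm{Re}(\bar\zeta q_u(\vartheta_j(u)))\ge2/K$. Let $V_u:=\mathrm{Re}(\bar\zeta B_j(u)C_j(u))$. The second identity in (8) gives
$$V_{u+1}\ge V_u+(4\eta/K-\eta^2K^2)M_j(u)\ge V_u+2K^{-18}M_j(u).$$

Let $\kappa:=M_j(0)/4$. Eligibility gives $|B_j(0)|^2-|C_j(0)|^2\ge\frac65M_j(0)$. By the third identity in (8), this difference retains at least half its value through step $T$, so $M_j(u)\ge\kappa$. Also $|V_u|\le M_j(u)\le36N^{20}\kappa$ by Lemma 3.2. Hence
$$V_{u+1}\ge V_u+K^{-18}(\kappa+|V_u|),\qquad \kappa\le\kappa+|V_u|\le N^{21}\kappa.$$

While $V_u\le0$, each step multiplies $\kappa-V_u$ by at most $1-K^{-18}$. This lasts at most $21\ell K^{18}+1$ steps. Afterwards $V_u$ stays positive, and each step multiplies $\kappa+V_u$ by at least $1+K^{-18}$. This lasts at most $42\ell K^{18}$ steps. Therefore $w\le64\ell K^{18}$, which is false because $K>64\ell$. This proves (14).

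By (14) and Cauchy–Schwarz, every bad step satisfies
$$\sum_{u=t}^{t+w-1}\|F_{u+1}-F_u\|_n^2\ge\frac1{G^2K^2w}\ge K^{-22}.$$
Each $u$ belongs to at most $w$ such windows. By part 3 of Lemma 3.2, there are at most $w\cdot K^{-14}\cdot K^{22}=K^{27}$ bad steps. Together with the last $w$ steps, they form at most a fraction $2K^{-3}$ of all steps. Since $|q_t|\le K$ always, the average in the statement is at most $4/K+2/K^2\le5/K$. ∎

*Proof of Theorem 3.1.* The representation of $g$ in Lemma A.1 gives
$$\langle\rho_t,Xg\rangle_n\le R\max_{\vartheta\in\Theta'}|q_t(\vartheta)|.$$
Summing (9), and using (12) and $M(T)\ge0$, gives $-2\eta\sum_{t<T}\langle\rho_t,F_t\rangle_n\le3$.

The empirical risk is nonincreasing along GD and is convex in the filter. With Lemma 3.3, this gives
$$\widehat{\mathcal R}(f_T)-\widehat{\mathcal R}(g)\le\frac1T\sum_{t<T}\langle\rho_t,Xg-F_t\rangle_n\le\frac{5R}K+\frac2{K^{13}}\le\frac{6R}K.$$
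Part 1 of Lemma A.2 gives $\widehat{\mathcal R}(g)\le\widehat{\mathcal R}(h)+2G/N$. With $v:=f_T-h$, it follows that
$$\|Xv\|_n^2-2\langle\xi,Xv\rangle_n=2\big(\widehat{\mathcal R}(f_T)-\widehat{\mathcal R}(h)\big)\le13R/K.$$

Finally, $v$ lies in $M(T)+R\le2K^{15}$ times the closed convex hull of $\varphi(\mathbb R^4)$. Part 4 of Lemma A.2 and $n\ge K^{64}$ give
$$\mathcal E(f_T)\le\frac{13R}K+O\big(K^{30}\sqrt{\ell/n}\big)\le\frac{14R}K\le\epsilon.\qquad∎$$
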